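# The cost of displacement structure: invariant factors and matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bostan, Jeannerod, Mouilleron and Schost gave fast algorithms for multiplication, inversion and system solving with matrices of displacement rank $\alpha$, for operators built from companion matrices of pairwise coprime polynomials. We study how far their exponents can be lowered, counting operations over an infinite field, with the operator fixed in advance. For the product of an $m\times n$ structured matrix by $\beta$ vectors, we drop the coprimality assumption and determine the optimal exponent for every invertible block-companion operator. It is given by an explicit formula in the degrees of the invariant factors and the exponents of rectangular matrix multiplication. For inversion, we prove that $\Omega(\alpha^{\omega-1}n)$ operations are necessary for every such operator, provided that $3\le\alpha\le n/c_0$ for an absolute constant $c_0$ and that invertible inputs exist. For a single linear system in the coprime case, we lower the cost to essentially $\alpha^{\omega-1}\min(m,n)$ plus the input size, and prove that the first term is necessary in characteristic zero for $\alpha\ge8$. The lower bounds use no hardness hypothesis and allow divisions, branching and randomization.

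## 1. Introduction

An $n\times n$ matrix of displacement rank $\alpha$ is described by $2\alpha n$ field elements, while the fastest algorithms for it use about $\alpha^{\omega-1}n$ operations. Bostan, Jeannerod, Mouilleron and Schost [6] obtained this cost for a large family of operators. We ask whether it is necessary, and how the true cost depends on the operator.

**Displacement operators.** Throughout, $\mathbb F$ is an infinite field. Matrices $M\in\mathbb F^{m\times m}$ and $N\in\mathbb F^{n\times n}$ define the Sylvester and Stein operators
$$\nabla_{M,N}(A)=MA-AN,\qquad \Delta_{M,N}(A)=A-MAN .$$
Let $\mathcal L$ be one of them; we always assume that it is invertible. A *generator of length* $\alpha$ of $A$ is a pair $(G,H)$ of matrices with $\alpha$ columns such that $\mathcal L(A)=GH^t$. Exchanging $M$ and $N$ gives the operator $\mathcal L'$, which is used to represent $A^{-1}$. We write
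$$p=\max(m,n),\qquad q=\min(m,n),$$
and assume $1\le\alpha\le q$.

**Block-companion operators.** Let $\mathbf P=P_1,\dots,P_d$ and $\mathbf Q=Q_1,\dots,Q_e$ be families of monic nonconstant polynomials, of total degrees $m$ and $n$. Let $\mathbb M_{\mathbf P}$ and $\mathbb M_{\mathbf Q}$ be the block-diagonal matrices formed from their companion matrices. As in [6], the eight operators *associated with* $(\mathbf P,\mathbf Q)$ are those with $M\in\{\mathbb M_{\mathbf P},\mathbb M_{\mathbf P}^t\}$ and $N\in\{\mathbb M_{\mathbf Q},\mathbb M_{\mathbf Q}^t\}$.

In [6], the polynomials within each family are pairwise coprime. We call this the *coprime case*. It contains the Toeplitz and Hankel structures, and the Vandermonde and Cauchy structures with distinct nodes. We allow arbitrary families, so that every pair $(M,N)$ occurs up to similarity.

**Problem statement.** We consider the three problems of [6]. In each, $A$ is given by a generator of length $\alpha$.

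- $\mathsf{mul}(\mathcal L,\alpha,\beta)$: given also $B\in\mathbb F^{n\times\beta}$, compute $AB$.
- $\mathsf{inv}(\mathcal L,\alpha)$: for $m=n$, compute any $\mathcal L'$-generator of $A^{-1}$ of length at most $\alpha$, or report that $A$ is singular.
- $\mathsf{solve}(\mathcal L,\alpha)$: given also $b\in\mathbb F^m$, compute a solution of $Ax=b$, nonzero if possible, or report that there is none.

Their optimal costs are written $\mathscr C_{\rm mul}$, $\mathscr C_{\rm inv}$ and $\mathscr C_{\rm solve}$.

**Cost measures.** An algorithm of cost $s$ is a probability distribution on finitely many computation trees of depth at most $s$, using $+,-,\times,/$ and tests for zero. On each input it must be correct with probability at least $1/2$. Constants that depend only on the operator and the dimensions are free. The algorithms we construct are deterministic or Las Vegas.

Let $\mathscr R(a,b,c)$ be the asymptotic rank of the product of an $a\times b$ matrix by a $b\times c$ matrix. In terms of the rectangular exponents,
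$$\mathscr R(z^u,z^v,z^w)=z^{\omega(u,v,w)} .$$
In particular $\mathscr R(a,a,a)=a^\omega$, where $\omega$ is the *infimum* of the feasible exponents. The notation $O^*$ hides a factor $\sigma^\varepsilon$, for any fixed $\varepsilon>0$, where $\sigma$ is the largest size parameter. The notation $\widetilde O$ hides logarithmic factors. The constants in $\Omega$ and $\Theta$ are absolute.

The operator enters through the functions
$$\kappa_M(\delta)=\sum_F\left\lfloor\frac{\deg F}{\delta}\right\rfloor,\qquad \kappa(\delta)=\max\big(\kappa_M(\delta),\kappa_N(\delta)\big),$$
where $\delta$ is a positive integer and $F$ runs through the invariant factors of $M$. Let $D(k)$ be the largest $\delta$ such that both $\kappa_M(\delta)\ge k$ and $\kappa_N(\delta)\ge k$. With $\alpha'=\min(\alpha,\beta)$ and $\beta'=\max(\alpha,\beta)$, define
$$\mathscr K=\max_{1\le\delta\le D(\alpha')}\ \delta\cdot\mathscr R\big(\alpha,\beta,\kappa(\delta)\big).\tag{1}$$

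**Background work.** Fast matrix multiplication was brought to structured systems in [7]. For the coprime case, [6] proves
$$\mathscr C_{\rm mul}=O^*(\alpha'^{\,\omega-2}\beta'p),\qquad \mathscr C_{\rm inv},\ \mathscr C_{\rm solve}=O^*(\alpha^{\omega-1}p).\tag{2}$$
Khichane and Neiger [16] reach the bound for system solving deterministically for the classical structures, and remark that lowering its exponents seems difficult. Van den Brand, Karczmarz and Patel [8, Theorem 4.2] use rectangular products to multiply a square Toeplitz-like matrix by $\beta$ vectors at cost $O^*\big((n/\alpha')\,\mathscr R(\alpha',\alpha',\beta')\big)$. Rectangular products were used earlier for block Hankel matrices in [12]. Matrix-vector products for more general operators are studied in [11].

**Main results.** Our first theorem determines the exponent of multiplication in all cases.

**Theorem 1.** *For every invertible operator $\mathcal L$ associated with $(\mathbf P,\mathbf Q)$, every $\alpha\le q$ and every $\beta\ge1$,*
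$$\mathscr C_{\rm mul}=\Omega(\mathscr K)\qquad\text{and}\qquad\mathscr C_{\rm mul}=O^*(\mathscr K).$$
*The upper bound is deterministic. In the coprime case,*
$$\mathscr K=\Theta\!\left(\frac q{\alpha'}\,\mathscr R\Big(\alpha,\beta,\frac{\alpha'p}{q}\Big)\right).$$

For inversion, the exponent does not depend on the operator.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $\mathcal L$ be an invertible operator associated with $(\mathbf P,\mathbf Q)$, with $m=n$, and let $3\le\alpha\le n/c_0$. Assume that some matrix with a generator of length $\alpha$ is invertible, which always holds in the coprime case. Then*
$$\mathscr C_{\rm inv}=\Omega(\alpha^{\omega-1}n)\qquad\text{and}\qquad\mathscr C_{\rm inv}=O^*(\alpha^{\omega-1}n).$$

For system solving in the coprime case, only the smaller dimension has to be multiplied by $\alpha^{\omega-1}$.

**Theorem 3.** *Let $\mathcal L$ be an invertible operator associated with $(\mathbf P,\mathbf Q)$.*

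1. *In the coprime case, $\mathscr C_{\rm solve}=O^*(\alpha^{\omega-1}q+\alpha p)$.*
2. *If $\mathbb F$ has characteristic zero and $\alpha\ge8$, then $\mathscr C_{\rm solve}=\Omega(\alpha^\omega D(\alpha))$. In the coprime case this is $\Omega(\alpha^{\omega-1}q)$. In the coprime case with $m=n$, the bound holds even if $A$ is promised to be invertible.*

The term $\alpha p$ is the size of the input.

**Comparison with previous work.** For $m=n$ and $\alpha=\beta$, and under the assumptions of the theorems, all three bounds in (2) have optimal exponents, whatever the value of $\omega$. For other shapes, Theorem 1 shows that the exponent of [8] is optimal for square matrices, and Theorems 1 and 3 give sharper upper bounds for rectangular ones.

Recent preprints make these exponents explicit. For $u\ge v\ge w>0$, it is shown in [22, 1] that $\omega(u,v,w)=u+v$ if $w(u+v)\le uv$, and that otherwise
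$$\omega(u,v,w)\le\frac{(uv+vw+wu)^2}{4uvw}.$$
Equality is announced in [17, 23]; in particular, $\omega=9/4$. Our proofs do not use these results. Granting them, the multiplication exponents, in base $p$, compare as follows. In the third row, [8] is applied to square blocks.

| Structure | $q$ | $\alpha$ | $\beta$ | [6] | [8] | Optimal |
|---|---|---|---|---|---|---|
| Toeplitz-like | $p$ | $p^{1/2}$ | $p^{1/2}$ | $13/8$ | $13/8$ | $13/8$ |
| Toeplitz-like | $p$ | $p^{1/4}$ | $p^{1/2}$ | $25/16$ | $49/32$ | $49/32$ |
| Toeplitz-like | $p^{3/4}$ | $p^{1/4}$ | $p^{1/2}$ | $25/16$ | $49/32$ | $3/2$ |
| Cauchy-like, each node repeated $p^{3/4}$ times | $p$ | $p^{1/2}$ | $p^{1/2}$ | not covered | not covered | $19/12$ |

The lower bound in the first row also follows from standard facts: block Toeplitz matrices encode polynomial matrix products, to which Schönhage's inequality [19] applies. We know of no earlier matching bounds for general operators, for structured inversion, or for structured systems.

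The lower bound in Theorem 3 builds on Andrews [2] and Andrews and Forbes [3], whose results show that nonzero multiples of a determinant are as hard as matrix multiplication. We need a version with many independent determinants, which we prove by adapting their argument.

We do not determine the factors hidden by $O^*$. For $\mathsf{solve}$, we prove no lower bound in positive characteristic and no matching upper bound outside the coprime case.

**An example.** Let $\alpha$ divide $n$, let $\mathbf P=\mathbf Q$ consist of $\alpha$ copies of $x^{n/\alpha}$, and take $\mathcal L=\Delta_{\mathbb M_{\mathbf P},\mathbb M_{\mathbf Q}^t}$. After permuting rows and columns, $A=T_GT_H^t$. Here $T_G$ and $T_H$ are block lower triangular Toeplitz matrices, with $\alpha\times\alpha$ blocks and first block columns $G$ and $H$.

If $A$ is invertible, one can invert the two diagonal blocks and solve $Ax=b$ by divide-and-conquer substitution, using only polynomial matrix-vector products. This costs $O^*(\alpha^\omega+\alpha n)$. Yet, under the assumptions of Theorems 2 and 3, inverting $A$ costs $\Omega(\alpha^{\omega-1}n)$, and so does solving systems that may be singular. Hence, if $\omega>2$, coprimality cannot be dropped from the last sentence of Theorem 3.

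**Organization of the paper.** Section 2 collects tools from algebraic complexity. Section 3 reduces all operators to one normal form. Sections 4, 5 and 6 prove Theorems 1, 2 and 3.

## 2. Preliminaries

We use freely the quasi-linear algorithms for polynomial multiplication, division, Taylor shift, evaluation, interpolation and Chinese remaindering [13], as well as their transposes.

### 2.1. Basic notation

A *Frobenius matrix* is a block-diagonal companion matrix whose polynomials are totally ordered by divisibility. These polynomials are then its invariant factors. We write $\mathbb Z_{n,\varphi}$ for the companion matrix of $x^n-\varphi$, and $\mathsf e_1,\mathsf e_2,\dots$ for the unit vectors.

For a Frobenius matrix $M$, the number $\kappa_M(\delta)$ counts the disjoint runs of $\delta$ consecutive indices that fit inside its blocks. It is nonincreasing in $\delta$, and
$$\kappa_M(1)=m,\qquad \delta\,\kappa_M(\delta)\le m,\qquad \kappa_M(\delta)\ge\lfloor\delta'/\delta\rfloor\,\kappa_M(\delta').\tag{3}$$

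Call $E\in\mathbb F^{m\times k}$ *$\delta$-free for $M$* if $[E\mid ME\mid\cdots\mid M^{\delta-1}E]$ has full column rank. Such a matrix exists whenever $k\le\kappa_M(\delta)$: in a Frobenius basis, take the first unit vector of each of $k$ runs.

### 2.2. Matrix multiplication tensors

Tensors are taken over the algebraic closure $\overline{\mathbb F}$, which does not change asymptotic rank. We refer to [10] for restriction, degeneration and border rank. The matrix multiplication tensor is written $\langle a,b,c\rangle$.

A *spectral point* is a nonnegative function $\phi$ on tensors that is additive on direct sums, multiplicative on tensor products, monotone under degeneration, and equal to $1$ on $\langle1,1,1\rangle$. It is therefore bounded by border rank. We use the following results of Strassen [21].

- Each spectral point satisfies $\phi(\langle a,b,c\rangle)=a^{\tau_1}b^{\tau_2}c^{\tau_3}$ for some $\tau\in[0,1]^3$.
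- These triples form a compact set $\Sigma$, invariant under permutations, and
$$\mathscr R(a,b,c)=\max_{\tau\in\Sigma}a^{\tau_1}b^{\tau_2}c^{\tau_3}.$$

In particular, a direct sum of $\eta$ copies of $\langle a,b,c\rangle$ has border rank at least $\eta\,\mathscr R(a,b,c)$.

The formula extends $\mathscr R$ to a symmetric nondecreasing function of real arguments $a,b,c\ge1$. We set $\mathscr R=0$ if an argument is zero. Since $\langle1,z,z\rangle$ restricts to $z$ independent scalar products, any two coordinates of $\tau$ have sum at least $1$. Thus, for $z\ge1$,
$$\mathscr R(a,b,1)=ab,\qquad \mathscr R(a,b,zc)\le z\,\mathscr R(a,b,c)\le\mathscr R(a,zb,zc).\tag{4}$$
Taking $\delta=1$ and $\delta=D(\alpha')$ in (1) gives
$$\mathscr K\ge\beta'p,\qquad \mathscr K\ge\alpha\beta\,D(\alpha').\tag{5}$$

A matrix product of format $(a,b,c)$ costs $O^*(\mathscr R(a,b,c))$. This holds uniformly in the format, as one sees by rounding the three exponents up to a finite grid. By evaluation and interpolation, the product of polynomial matrices of this format and of degree less than $\eta$ costs $O^*(\eta\,\mathscr R(a,b,c))$.

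**Lemma 4.** *The tensor of this polynomial matrix product restricts to the direct sum of $\eta$ copies of $\langle a,b,c\rangle$.*

*Proof.* Interpolate $\eta$ pairs of matrices at distinct points, multiply the two interpolants, and evaluate at the same points. ∎

### 2.3. Straight-line programs

**Lemma 5.** *Consider inputs that depend affinely on a parameter $\xi$, ranging over a nonempty Zariski-open subset of an affine space. Suppose that an algorithm of cost $s$ handles these inputs. Then one path of one of its trees is followed, and gives a correct answer, for a dense set of parameters.*

*Proof.* For each path, consider the parameters that follow it and receive a correct answer. These finitely many sets cover an irreducible space, so one of them is dense. ∎

Such a path is a straight-line program of length at most $s$. Its outputs are rational functions of $\xi$, and every polynomial relation required of a correct answer holds for them identically.

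The *nonscalar length* of a program counts multiplications and divisions, with linear combinations free. By the theorem of Baur and Strassen [4], a program for a function yields one for all its first partial derivatives. The length grows by a constant factor and the nonscalar length by a factor at most $3$. The new program is defined wherever the old one is.

The next lemma is a standard form of Strassen's elimination of divisions [20].

**Lemma 6.** *Consider a program of nonscalar length $s$ that is defined at the origin, and expand its outputs as power series.*

1. *If the variables form two groups, the bilinear parts of the outputs form a tensor of rank at most $2s$.*
2. *If they form three groups, the trilinear part of any one output has rank at most $6s$.*

*Proof.* The quadratic part of a product or quotient is a linear combination of the quadratic parts of its operands, plus one product of linear forms. So $s$ such products span all quadratic parts. Each has a bilinear part of rank at most $2$, which proves the first claim. For the second, differentiate with respect to the third group, set that group to zero, and apply the first claim. ∎

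## 3. Equivalent operators

### 3.1. Reduction to Frobenius matrices

**Lemma 7.** *Each of the three problems for $\mathcal L$ is equivalent to the same problem for an invertible operator $\nabla_{M,N}$, where $M$ and $N$ are Frobenius matrices and the functions $\kappa_M,\kappa_N$ are unchanged. The equivalence applies fixed invertible matrices to the columns of the inputs and outputs, at cost $\widetilde O(p)$ per column.*

*Proof.* Replacing $(M,N)$ by $(SMS^{-1},TNT^{-1})$ replaces $(A,G,H)$ by $(SAT^{-1},SG,T^{-t}H)$. A companion matrix is similar to its transpose through a triangular Hankel matrix [6, §2.3]. This removes the transposes.

For a Stein operator, choose $c\ne0$ such that $U=I-cM$ and $V=I-c^{-1}N$ are invertible. Put $M'=cMU^{-1}$ and $N'=-V^{-1}$. Expanding gives
$$\nabla_{M',N'}(A)=U^{-1}\Delta_{M,N}(A)V^{-1},\qquad \nabla_{N',M'}(X)=-V^{-1}\Delta_{N,M}(X)U^{-1}.$$
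The matrices $M'$ and $N'$ are Möbius transforms of $M$ and $N$, so the degrees of the invariant factors are preserved.

On a block $\mathbb F[x]/(F)$ of dimension $k$, such a transform acts as multiplication by $u/v$, with $u,v$ linearly independent and of degree at most one. Its matrix in the basis $(u^iv^{k-1-i})_{0\le i<k}$ is a companion matrix. The change of basis consists of Taylor shifts, scalings and reversals.

Finally, split every block into its prime-power components, and reassemble these into invariant factors by Chinese remaindering. ∎

From now on, $\mathcal L=\nabla_{M,N}$ with Frobenius matrices $M,N$, unless stated otherwise. Invertibility means that $M$ and $N$ have no common eigenvalue. The reduction does not change nonscalar length.

### 3.2. Recovering a matrix from its generator

Let $R=\sum_l r_lx^l$ be the minimal polynomial of $M$. We use the classical telescoping identity (see [18] and [6, §3])
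$$M^lA-AN^l=\sum_{i+j=l-1}M^iGH^tN^j.$$
Multiply it by $r_l$ and sum over $l$. Since $R(M)=0$ and $R(N)$ is invertible,
$$A=-\sum_{i,j\ge0}r_{i+j+1}\,M^iGH^tN^jR(N)^{-1}.\tag{6}$$

So the columns of $A$ lie in the span of the columns of the $M^iG$, and its rows lie in the span of the rows of the $H^tN^j$. If $A$ is invertible, it follows that $M$ and $N$ each have at most $\alpha$ invariant factors.

In the coprime case with $m=n$, take for $G$ and $H$ cyclic vectors of $M$ and $N^t$. Then (6) is a product of two invertible Krylov matrices, an invertible triangular Hankel matrix and $R(N)^{-1}$. Thus invertible inputs exist, as claimed in Theorem 2.

### 3.3. Symmetries of multiplication

For $C\in\mathbb F^{m\times\beta}$, define the quadrilinear form
$$\Phi_{M,N}(C,G,H,B)=\operatorname{tr}\big(C^t\,\nabla_{M,N}^{-1}(GH^t)\,B\big).$$
It is obtained from $AB$ in $2m\beta$ operations. Conversely, $AB$ and $A^tC$ are its gradients with respect to $C$ and $B$. Moreover,
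$$\Phi_{M,N}(C,G,H,B)=-\Phi_{N^t,M^t}(B,H,G,C)=\Phi_{M^t,N^t}(G,C,B,H).\tag{7}$$
The first equality comes from transposition. The second holds because $\nabla_{M^t,N^t}$ is the adjoint of $\nabla_{M,N}$ for the pairing $\operatorname{tr}(X^tY)$.

When estimating the cost of $\Phi$, we may therefore exchange $M$ with $N$, and $\alpha$ with $\beta$. Both exchanges preserve $\mathscr K$.

## 4. The cost of multiplication

This section proves Theorem 1. We first treat operators for which $M$ has a minimal polynomial of small degree. We then bring the general case to this one by repeatedly cutting the blocks of $M$ in half. Thus the algorithm passes through operators with many equal blocks, even when the input is Toeplitz-like.

### 4.1. Krylov sums

For a Frobenius matrix $M$ and positive integers $a,b,\rho$, put
$$\mathscr T_M(a,b,\rho)=ab\rho+\max_{\delta\le\rho}\ \delta\,\mathscr R(a,b,\kappa_M(\delta)).$$
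The term $\delta=1$ shows that this is at least $m\max(a,b)$.

**Lemma 8.** *Given $G\in\mathbb F^{m\times a}$, each of the following can be computed by a straight-line program of length $O^*(\mathscr T_M(a,b,\rho))$:*

1. *the sum $\sum_{i<\rho}M^iGW_i$, given $W_0,\dots,W_{\rho-1}\in\mathbb F^{a\times b}$;*
2. *the matrices $C^tM^iG$ for $i<\rho$, given $C\in\mathbb F^{m\times b}$.*

*Proof.* Put $W=\sum_iW_ix^i$. The rows of $G$ in the block of an invariant factor $F$ represent a vector $g_F\in\mathbb F[x]^{1\times a}$ of degree less than $\deg F$. The first task is to compute all the $g_FW\bmod F$.

For each power of two $\delta<\rho$, consider the factors with $\delta\le\deg F<\min(2\delta,\rho)$. There are at most $\kappa_M(\delta)$ of them, and they all divide the largest one. Reduce $W$ modulo that one, at cost $\widetilde O(ab\rho)$. Then multiply it by the stacked vectors $g_F$, at cost $O^*(\delta\,\mathscr R(a,b,\kappa_M(\delta)))$.

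For the factors with $\deg F\ge\rho$, cut $g_F$ into $\lceil\deg F/\rho\rceil$ slices of degree less than $\rho$. This gives at most $2\kappa_M(\rho)$ slices in all. Stack them and multiply by $W$ in one polynomial matrix product. Recombining the slices and reducing all results modulo their factors costs $\widetilde O(bm)$.

For the second task, differentiate $\operatorname{tr}(C^t\sum_iM^iGW_i)$ with respect to the $W_i$. ∎

**Lemma 9.** *Suppose that the minimal polynomial of $M$ has degree at most $\rho$. Given a generator of $A$ of any length $a$, one can multiply $A$ or $A^t$ by $b$ vectors at cost*
$$O^*\big(\mathscr T_M(a,b,\rho)+\mathscr T_N(a,b,\rho)\big).$$

*Proof.* We evaluate (6) from right to left.

1. Compute $B'=R(N)^{-1}B$ by modular multiplications, at cost $\widetilde O(bn)$.
2. Compute $H^tN^jB'$ for $j<\rho$, by Lemma 8.
3. Compute $W_i=-\sum_jr_{i+j+1}H^tN^jB'$ for $i<\rho$. This takes $ab$ convolutions, at cost $\widetilde O(ab\rho)$.
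4. Compute $AB=\sum_iM^iGW_i$, by Lemma 8.

The product by $A^t$ follows by differentiating $\Phi$. ∎

### 4.2. The general case

By Section 3.3 and (5), we may assume that $\alpha\le\beta$ and that, with $D=D(\alpha)$,
$$\kappa_M(D+1)<\alpha.$$

*Step 1: grouping the blocks.* The equation $MA-AN=GH^t$ splits according to the blocks of $M$, so groups of blocks can be handled separately. The blocks of degree at most $D$ form one group. Its minimal polynomial is that of its largest block, so Lemma 9 and (5) handle it at cost $O^*(\mathscr K)$.

The other blocks have total degree at most $2(D+1)\kappa_M(D+1)<4\alpha D$. Sort them into $O(\log m)$ groups, according to the integer $\ell\ge1$ for which $2^{\ell-1}D<\deg F\le2^\ell D$. Fix one group, with $k$ blocks. Then
$$2^\ell k<8\alpha.\tag{8}$$

*Step 2: making the blocks equal.* Choose $c\in\mathbb F$ that is not an eigenvalue of $N$. Multiply the largest polynomial of the group by a power of $x-c$, to obtain a polynomial $R_0$ of degree $2^\ell D$. Let $M_0$ consist of $k$ copies of the companion matrix of $R_0$.

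Blockwise reduction $\mathbb F[x]/(R_0)\to\mathbb F[x]/(F)$ defines a map $\pi$ that commutes with multiplication by $x$. Pad the blocks of $G$ in the group with zeros to obtain $G_0$, and define $A_0$ by
$$M_0A_0-A_0N=G_0H^t.$$
Applying $\pi$ to this equation shows that $\pi A_0$ is the part of $A$ belonging to the group. Applying $\pi$ to $\beta$ vectors costs $\widetilde O(\alpha\beta D)$. It thus suffices to compute $A_0B$.

*Step 3: halving the blocks.* For $1\le j\le\ell$, let $M_j$ consist of $2^jk$ copies of the companion matrix of $(x-c)^{2^{\ell-j}D}$. Let $E_j$ collect the $2^jk$ unit vectors at the ends of these blocks. Both $M_0$ and $M_j$ send every other unit vector to the next one. Hence $M_j-M_0=U_jE_j^t$ for the constant matrix $U_j=(M_j-M_0)E_j$, and
$$\nabla_{M_j,N}(A_0)=[\,G_0\mid U_j\,]\,[\,H\mid A_0^tE_j\,]^t.\tag{9}$$
Each operator $\nabla_{M_j,N}$ is invertible, by the choice of $c$. This proves the correctness of the following procedure.

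> **Algorithm** $\mathsf{halve}(G_0,H,B)$
>
> *Output:* $A_0B$.
>
> 1. Start with the generator $(G_0,H)$ for $\nabla_{M_0,N}$.
> 2. For $j=1,\dots,\ell$: compute $A_0^tE_j$ by Lemma 9, using the generator for $\nabla_{M_{j-1},N}$, and form the generator (9).
> 3. Return $A_0B$, computed by Lemma 9 using the generator for $\nabla_{M_\ell,N}$.

*Step 4: cost analysis.* The $j$th call in the loop has $b=2^jk$ and $\rho=2^{\ell-j+1}D$. The last call has $b=\beta$ and $\rho=D$. By (8), every call satisfies
$$a\le9\alpha,\qquad\rho\ge D,\qquad b\rho\le16\beta D.$$
In particular $b\le16\beta$, and $ab\rho=O(\mathscr K)$ by (5).

Let $\lambda$ be $\kappa_N$ or one of the $\kappa_{M_j}$. For $\delta\le D$, (3) and (8) give $\kappa(\delta)\ge\alpha D/(2\delta)$ and $\kappa_{M_j}(\delta)\le8\alpha D/\delta$. Therefore $\lambda(\delta)\le16\kappa(\delta)$, and so $\delta\,\mathscr R(a,b,\lambda(\delta))=O(\mathscr K)$.

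For $D<\delta\le\rho$, put $z=\lfloor\delta/D\rfloor$. Then $\delta\le2zD$, $zb\le16\beta$ and $z\lambda(\delta)\le\lambda(D)$. By (4),
$$\delta\,\mathscr R(a,b,\lambda(\delta))\le2D\,\mathscr R\big(a,zb,z\lambda(\delta)\big)\le2D\,\mathscr R\big(9\alpha,16\beta,16\kappa(D)\big)=O(\mathscr K).$$

Each call thus costs $O^*(\mathscr K)$. There are $O(\log^2p)$ calls over all groups, which proves the upper bound in Theorem 1.

### 4.3. The lower bound

Consider an algorithm of cost $s$. By Lemma 5, it gives a straight-line program for $AB$. The $m\beta$ entries of $AB$ are distinct cubic forms, so $s\ge m\beta$. Hence $\Phi$ has a program of length at most $3s$.

Since $\Phi$ depends on all its variables, $s=\Omega(\beta'p)$. This settles the case $\alpha'=1$, where $\mathscr K=\beta'p$ by (3) and (4).

From here on we count only nonscalar operations. Fix $\delta\le D(\alpha')$. By (7), we may assume that $2\le\alpha\le\beta$ and $\kappa(\delta)=\kappa_N(\delta)$.

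Apply Lemma 6 around any point where the program is defined, keeping $G$ fixed. The trilinear form $\Phi(\cdot,G,\cdot,\cdot)$ then has rank at most $18s$. This holds for a dense set of $G$, so its border rank is at most $18s$ for *every* $G$.

Put $k=\lfloor\alpha/2\rfloor$. Choose $E\in\mathbb F^{m\times k}$ that is $\delta$-free for $M$, and $E'\in\mathbb F^{n\times\kappa(\delta)}$ that is $\delta$-free for $N$. For a variable matrix $V$ of size $n\times k$, take
$$G=[\,M^\delta E\mid-E\,],\qquad H=[\,V\mid(N^t)^\delta V\,],$$
adding a zero column if $\alpha$ is odd. By telescoping,
$$A=\sum_{i<\delta}M^{\delta-1-i}EV^tN^i.$$

Let $\eta=\lceil\delta/2\rceil$, and introduce variable matrices $C_i,B_i$ for $i<\eta$ and $V_l$ for $l<\delta$. By freeness, we can choose $C$ and $V$ as linear functions of these so that
$$C^tM^{\delta-1-i}E=\begin{cases}C_i&\text{if }i<\eta,\\0&\text{if }\eta\le i<\delta,\end{cases}\qquad\quad V^tN^lE'=V_l\quad(l<\delta).$$
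Set $B=\sum_{j<\eta}N^jE'B_j$. Since $2\eta-2<\delta$, the form becomes
$$\Phi=\sum_{i,j<\eta}\operatorname{tr}(C_iV_{i+j}B_j).$$
This is the tensor of a polynomial matrix product in degree less than $\eta$, with dimensions $k,\beta,\kappa(\delta)$. Using Lemma 4 and $k\ge\alpha/3$, we get
$$18s\ge\eta\,\mathscr R(k,\beta,\kappa(\delta))\ge\tfrac16\,\delta\,\mathscr R(\alpha,\beta,\kappa(\delta)).$$
Maximizing over $\delta$ proves the lower bound.

In the coprime case, $M$ and $N$ each have one invariant factor. Thus $\kappa(\delta)=\lfloor p/\delta\rfloor$ and $D(\alpha')=\lfloor q/\alpha'\rfloor$. By (4), the function $\delta\mapsto\delta\,\mathscr R(\alpha,\beta,p/\delta)$ is nondecreasing. This gives the last formula of Theorem 1 and completes its proof. ∎

## 5. The cost of inversion

We now prove Theorem 2. By its hypothesis and Section 3.2, both $M$ and $N$ have at most $\alpha$ blocks. We take $c_0\ge4$.

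### 5.1. The upper bound

The matrices $\mathbb Z_{n,0}-M$ and $\mathbb Z_{n,1}-N$ have at most $\alpha$ nonzero columns each, and
$$\nabla_{\mathbb Z_{n,0},\mathbb Z_{n,1}}(A)=GH^t+(\mathbb Z_{n,0}-M)A-A(\mathbb Z_{n,1}-N).$$
Multiplying $A$ and $A^t$ by $\alpha$ vectors thus gives a Toeplitz-like generator of length at most $3\alpha$. By Theorem 1 this costs $O^*(\alpha^{\omega-1}n)$, because (3) and (4) give $\mathscr K\le\alpha^{\omega-1}n$ when $\beta=\alpha$.

The Las Vegas algorithm of [6] now inverts this Toeplitz-like matrix, or finds it singular, within the bound (2). Two further structured products give $(-A^{-1}G,\ A^{-t}H)$. This is the required generator, since
$$\nabla_{N,M}(A^{-1})=-A^{-1}GH^tA^{-1}.\tag{10}$$

### 5.2. The lower bound

We find a polynomial matrix product in the second-order variation of the inverse at a generic input. The algorithm may return any factorization of (10), so we must also bound what it can gain from that choice.

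By Lemma 5, an algorithm of cost $s$ gives a program of nonscalar length at most $s$ whose outputs $G',H'$ satisfy
$$G'H'^t=-A^{-1}GH^tA^{-1}.\tag{11}$$

*Step 1: a basis of chains.* Put $\delta=\lfloor n/(2\alpha)\rfloor$. Since $N$ has at most $\alpha$ blocks, $\kappa_N(\delta)\ge n/\delta-\alpha\ge\alpha$. We can therefore choose an input $(G_0,H_0)$ that meets the following nonempty open conditions: the program is defined there, $G_0$ has rank $\alpha$, the corresponding matrix $A_0$ is invertible, and $H_0$ is $\delta$-free for $N^t$.

The next lemma is a version of Brunovský's normal form [9].

**Lemma 10.** *There are integers $\delta\le\nu_1\le\dots\le\nu_\alpha$ and a basis $(f_{k,i})$ of $\mathbb F^n$, indexed by $1\le k\le\alpha$ and $0\le i<\nu_k$, such that*
$$Nf_{k,i}=f_{k,i-1},\qquad H_0^tf_{k,i}=0\qquad(i\ge1),$$
*and such that the vectors $H_0^tf_{k,0}$ form a basis of $\mathbb F^\alpha$.*

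*Proof.* Let $h_k$ be the columns of $H_0$. The rows $h_k^tN^i$ span all row vectors, by (6) and the invertibility of $A_0$. List them by increasing $i$, then by increasing $k$, and keep those that are independent of their predecessors. If $h_k^tN^i$ is discarded, so is $h_k^tN^{i+1}$. The rows kept are thus those with $i<\nu_k$, for some integers $\nu_k\ge\delta$ of sum $n$.

In the dual basis, let $w_k$ correspond to $h_k^tN^{\nu_k-1}$. Every earlier row in the list annihilates $w_k$. Put $f_{k,i}=N^{\nu_k-1-i}w_k$. The displayed relations hold, and the vectors $H_0^tf_{k,0}$ form a unit triangular matrix.

If the $f_{k,i}$ satisfied a nontrivial linear relation, applying $H_0^tN^i$ for the least $i$ occurring in it would give a relation among the $H_0^tf_{k,0}$. So they form a basis. Finally, sort the chains by length. ∎

In particular, the $f_{k,i}$ with $i\ge1$ span $\ker H_0^t$. The matrix
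$$\widehat M=A_0^{-1}MA_0=N+A_0^{-1}G_0H_0^t$$
agrees with $N$ on this kernel. Hence $\widehat M^af_{k,i}=f_{k,i-a}$ whenever $a\le i$.

*Step 2: a family of inputs.* For $k<l$ and $a\ge0$, let $X^{(a)}_{lk}$ send $f_{k,i}$ to $\widehat M^af_{l,i}$ for all $i<\nu_k$, and let it vanish on the other chains. If $X$ is a linear combination of these maps, then $\widehat MX-XN$ vanishes on $\ker H_0^t$. It therefore equals $\Gamma(X)H_0^t$, with $\Gamma$ linear. Consequently
$$\nabla_{M,N}\big(A_0(I+X)\big)=\big(G_0+A_0\Gamma(X)\big)H_0^t,$$
and $A=A_0(I+X)$ has a generator that is affine in $X$.

Put $r=\lfloor\alpha/3\rfloor$, and let $I_1,I_2,I_3$ be the first three runs of $r$ chain indices. Introduce $r\times r$ variable matrices $U_1,\dots,U_{\delta-1}$ and $V_0,\dots,V_{\delta-2}$. Take $X=X_U+X_V$, where
$$X_U=\sum_a\sum_{l\in I_2,\,k\in I_1}(U_a)_{lk}X^{(a)}_{lk},\qquad X_V=\sum_b\sum_{j\in I_3,\,l\in I_2}(V_b)_{jl}X^{(b)}_{jl}.$$

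The bilinear part of $(I+X)^{-1}$ in $(U,V)$ is $X_VX_U+X_UX_V$, and $X_V$ vanishes on the chains of $I_1$. We study the bilinear map
$$T:(U,V)\longmapsto\big(H_0^tX_VX_Uf_{k,i}\big)_{k\in I_1,\ 1\le i<\delta}.$$

*Step 3: bounding $T$ from above.* Run the program on this family and expand at $X=0$. There $A^{-1}G$ has rank $\alpha$, so it has a left inverse over the ring of power series. Equation (11) then gives
$$H_0^t(I+X)^{-1}=SW,\qquad W=H'^tA_0,$$
for some $\alpha\times\alpha$ matrix $S$ of power series.

Use the subscripts $0$, $U$, $V$, $UV$ for the constant, linear and bilinear parts. Since $S_0W_0=H_0^t$ has rank $\alpha$, the matrix $S_0$ is invertible and $W_0$ vanishes on $\ker H_0^t$. Every vector $f=f_{k,i}$ in the definition of $T$ lies in that kernel. The term $S_{UV}W_0f$, on which we have no control, is therefore zero, and
$$H_0^tX_VX_Uf=S_0W_{UV}f+S_UW_Vf+S_VW_Uf.$$

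Taken over all these $f$, the first term has rank at most $2s$, by Lemma 6. Each of the other two is a restriction of $\langle\alpha,\alpha,n\rangle$, in one case with the roles of $U$ and $V$ exchanged. Let $\phi$ be a spectral point, with triple $\tau$. Exchanging the two inputs of $\langle\alpha,\alpha,n\rangle$ gives $\langle n,\alpha,\alpha\rangle$, so
$$\phi(T)\le2s+\alpha^{\tau_1+\tau_2+\tau_3}\big((n/\alpha)^{\tau_1}+(n/\alpha)^{\tau_3}\big).\tag{12}$$

*Step 4: bounding $T$ from below.* Express the outputs of $T$ in the basis $(H_0^tf_{j,0})_j$, and keep the coordinates with $j\in I_3$. For each $i$, this gives an $r\times r$ matrix. The pair $(U_a,V_b)$ contributes zero to it if $a+b<i$, and contributes $V_bU_a$ if $a+b=i$.

Scale $U_a$ by $\epsilon^a$, $V_b$ by $\epsilon^b$, and the $i$th output by $\epsilon^{-i}$. As $\epsilon\to0$, the terms with $a+b>i$ vanish. So $T$ degenerates to
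$$\Big(\sum_{a+b=i}V_bU_a\Big)_{1\le i<\delta},$$
which is the product of two $r\times r$ polynomial matrices modulo $x^{\delta-1}$. This contains the full product in degree less than $\lfloor\delta/2\rfloor$. By Lemma 4,
$$\phi(T)\ge\lfloor\delta/2\rfloor\,r^{\tau_1+\tau_2+\tau_3}.\tag{13}$$

*Step 5: choosing the spectral point.* We need $\tau\in\Sigma$ of sum $\omega$ with $\tau_1,\tau_3\le\theta$, for an absolute constant $\theta<1$. The set $\Sigma$ contains the triple $(2/3,2/3,2/3)$, given by any of Strassen's support functionals with uniform weights, but a maximizing triple need not be balanced. We therefore use (12) and (13) through the following averaging argument, which needs only one maximizing triple.

Step 3 and Step 4 together give a degeneration
$$\lfloor\delta/2\rfloor\odot\langle r,r,r\rangle\ \trianglelefteq\ \langle2s\rangle\oplus\langle\alpha,\alpha,n\rangle\oplus\langle n,\alpha,\alpha\rangle,\tag{14}$$
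where $\eta\odot$ denotes a direct sum of $\eta$ copies and $\langle 2s\rangle=2s\odot\langle1,1,1\rangle$. Take a triple of sum $\omega$, permuted so that $\tau_2$ is its largest coordinate. Then
$$2\max(\tau_1,\tau_3)+\min(\tau_1,\tau_3)\le\omega .$$
Two cases arise.

Suppose first that $\max(\tau_1,\tau_3)\le\theta$, with $\theta$ fixed below. We have $\lfloor\delta/2\rfloor\ge n/(8\alpha)$, $r\ge\alpha/5$ and $\omega\le3$. So (12) and (13) give
$$2s\ge\alpha^\omega\Big(\frac{n}{1000\,\alpha}-2\Big(\frac n\alpha\Big)^{\theta}\Big).\tag{15}$$
This is $\Omega(\alpha^{\omega-1}n)$ once $n/\alpha$ exceeds an absolute constant.

Otherwise, two coordinates of $\tau$ exceed $\theta$, and we remove one of the two error terms in (14) before applying $\phi$. The matrix $S_V$ consists of $\alpha^2$ linear forms in $V$. Restrict $V$ to the subspace $\mathcal V$ on which they vanish, of codimension at most $\alpha^2\le25r^2$. Then
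$$T|_{\mathcal V}\ \text{ is a restriction of }\ \langle2s\rangle\oplus\langle\alpha,\alpha,n\rangle.\tag{16}$$
The following lemma shows that this restriction loses only a constant factor.

**Lemma 11.** *Put $\eta=\lfloor\delta/2\rfloor$ and assume $\eta\ge200$. Then $T|_{\mathcal V}$ degenerates to a direct sum of at least $\eta/2$ copies of $\langle r',r',r'\rangle$, where $r'=\lceil r/2\rceil$.*

*Proof.* The Grassmannian is complete. So along the degeneration of Step 4, the subspace $\mathcal V$ has a limit of the same codimension, and $T|_{\mathcal V}$ degenerates to the limit map restricted to the limit subspace. The subsequent restrictions do not increase the codimension. Thus $T|_{\mathcal V}$ degenerates to $\eta$ independent products $V^{(j)}U^{(j)}$ of $r\times r$ matrices, with the tuple $(V^{(j)})_j$ confined to a subspace of codimension at most $25r^2$.

The substitutions $V^{(j)}\mapsto L_jV^{(j)}L'_j$, with $L_j$ invertible lower triangular and $L'_j$ invertible upper triangular, are symmetries of the unrestricted products. They form a connected solvable group. By Borel's fixed point theorem [5, Theorem 10.4], a connected solvable group acting on a nonempty projective variety has a fixed point. After a further degeneration, we may thus assume that the subspace is invariant.

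The diagonal substitutions act on the entries $V^{(j)}_{kl}$ by distinct characters. So the subspace is defined by the vanishing of at most $25r^2$ entries. By triangular invariance, if $V^{(j)}_{kl}$ is among them, so is every $V^{(j)}_{k'l'}$ with $k'\le k$ and $l'\le l$. If a vanishing entry lies in the bottom right $r'\times r'$ corner of $V^{(j)}$, then that matrix has more than $r^2/4$ vanishing entries. This happens for at most $100$ indices $j$. For all others, the corner is unconstrained and gives a copy of $\langle r',r',r'\rangle$. ∎

Now permute $\tau$ so that $\tau_3$ is its smallest coordinate. Then $\tau_3\le\omega/3<0.94$, since $\omega\le\log_27$; we fix $\theta=0.94$. By (16) and Lemma 11,
$$2s\ge\frac\eta2\,r'^{\,\omega}-\alpha^\omega\Big(\frac n\alpha\Big)^{\tau_3}\ge\alpha^\omega\Big(\frac{n}{16000\,\alpha}-\Big(\frac n\alpha\Big)^{0.94}\Big).\tag{17}$$
This too is $\Omega(\alpha^{\omega-1}n)$ once $n/\alpha$ exceeds an absolute constant $c_0$. The derivation of (17) makes no assumption on $\tau$ beyond its sum, so it covers both cases on its own; (15) only gives a better constant in the first. Theorem 2 follows. ∎

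## 6. The cost of system solving

This section proves Theorem 3.

### 6.1. Rectangular systems

Assume the coprime case. We use three results from [6].

- The problem reduces, at cost $\widetilde O(\alpha p)$, to a Hankel-like system with a generator of length $\alpha+2$ [6, §4].
- Random triangular Toeplitz multipliers [15] produce, at the same cost, an equivalent system. Its matrix is given by its last row and a $\nabla_{\mathbb Z_{m,0},\mathbb Z_{n,0}^t}$-generator of length $O(\alpha)$. With probability at least $1/2$, its leading principal minors are nonzero up to its rank [6, §6.1].
- For a $q\times q$ matrix given in this way, one can find the largest $\ell$ such that the first $\ell$ leading principal minors are nonzero, together with a generator of the inverse of the leading $\ell\times\ell$ block $A_\ell$. The cost is $O^*(\alpha^{\omega-1}q)$ [6, §6.2]. If the generator is longer than $q$, dense elimination gives the same bound.

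Let $Ax=b$ now denote the preconditioned system. We apply the third result only to the leading $q\times q$ block of $A$. Its generator is obtained by truncation, and its last row by one matrix-vector product.

Let $\Pi\in\mathbb F^{n\times m}$ be $A_\ell^{-1}$ padded with zeros. If the preconditioning succeeded, then $\ell=\operatorname{rank}A$ and $A\Pi A=A$. The algorithm of [6] verifies the rank, which involves the whole matrix. We verify only the answer, using a certificate of inconsistency as in [14].

- If $b\ne0$, compute $x=\Pi b$ and return it if $Ax=b$. Otherwise, choose $i$ with $(b-Ax)_i\ne0$ and put $u^t=\mathsf e_i^t(I-A\Pi)$, so that $u^tb\ne0$. If $u^tA=0$, report that there is no solution.
- If $b=0$ and $\ell=n$, return $0$.
- If $b=0$ and $\ell<n$, compute $x=(I-\Pi A)\mathsf e_n$, whose last entry is $1$. Return it if $Ax=0$.

In all remaining cases, report failure. Every answer is correct, and failure is impossible when $A\Pi A=A$. These checks use $O(1)$ matrix-vector products, each of cost $\widetilde O(\alpha p)$. This proves the first part of Theorem 3.

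### 6.2. Multiples of a product of determinants

For one determinant, the following is due to Andrews [2], up to constants. The proof follows the same two stages: a degeneration to a product of minors, as in [3], and a substitution that exposes the trace of a triple product.

**Proposition 12.** *Let $\mathbb F$ have characteristic zero, and let $X_1,\dots,X_D$ be $k\times k$ matrices of independent variables, with $k\ge3$. Let $f$ be a nonzero polynomial divisible by every $\det X_j$. Then every division-free program for $f$ has nonscalar length at least $D\lfloor k/3\rfloor^\omega/6$.*

*Proof.* We work over $\overline{\mathbb F}$. Consider the substitutions $X_j\mapsto L_jX_jU_j$, with $L_j$ invertible lower triangular and $U_j$ invertible upper triangular. They form a connected solvable group. It preserves the space of polynomials of degree at most $\deg f$ that are divisible by every $\det X_j$. By Borel's fixed point theorem, the closure of the projective orbit of $f$ contains a polynomial $g\ne0$ on which the group acts by a character.

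A generic $X_j$ factors as $L_jU_j$, with $L_j$ unipotent. The diagonal entries of $U_j$ are then ratios of consecutive leading principal minors $\mu_i(X_j)$. Characters are Laurent monomials in the diagonal entries. After scaling, we thus have
$$g=\prod_{j=1}^D\prod_{i=1}^k\mu_i(X_j)^{e_{ji}}.$$
The minors are distinct irreducible polynomials. Hence all $e_{ji}\ge0$, and divisibility gives $e_{jk}\ge1$.

Put $h=\lfloor k/3\rfloor$ and substitute
$$X_j=\begin{bmatrix}I&Y_j&0\\0&I&Z_j\\W_j&0&I\end{bmatrix}\oplus I_{k-3h},$$
with $h\times h$ variable blocks. The minors of order at most $2h$ become $1$. By taking a Schur complement, the minor of order $2h+i$ becomes the leading minor of order $\min(i,h)$ of $I+W_jY_jZ_j$. The part of $g$ that is trilinear in $(W,Y,Z)$ is therefore
$$\sum_{j=1}^D\sum_{i=1}^hc_{ji}\,(W_jY_jZ_j)_{ii},\qquad c_{ji}=\sum_{l\ge2h+i}e_{jl}\ge1.$$
The $c_{ji}$ are nonzero in characteristic zero. After rescaling the rows of the $W_j$, this is a direct sum of $D$ copies of $\langle h,h,h\rangle$.

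Suppose that $f$ has a program of nonscalar length $s$. So does every polynomial in the cone over its orbit, also after the substitution. By Lemma 6, their trilinear parts have rank at most $6s$. Substituting and extracting the trilinear part is a linear map, so the tensor obtained from $g$ has border rank at most $6s$. Thus $6s\ge Dh^\omega$. ∎

### 6.3. Embedding independent systems

Put $D=D(\alpha)$ and $k=\lfloor\alpha/2\rfloor-1\ge3$. Choose $E\in\mathbb F^{m\times k}$ that is $D$-free for $M$, and $E'\in\mathbb F^{n\times k}$ that is $D$-free for $N^t$. For distinct $c_1,\dots,c_D\in\mathbb F$, define
$$R=\prod_j(x-c_j),\qquad R_j=\frac R{x-c_j},\qquad K_j=R_j(M)E,\qquad K'_j=E'^tR_j(N).$$
The $R_j$ form a basis of the polynomials of degree less than $D$. So the columns of all the $K_j$ are independent, and so are the rows of all the $K'_j$.

Consider the system with
$$A(X)=\sum_jK_jX_jK'_j,\qquad b=\sum_jK_j\mathsf e_1.$$
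From $MK_j=c_jK_j+R(M)E$ and $K'_jN=c_jK'_j+E'^tR(N)$, we obtain
$$\nabla_{M,N}(A(X))=R(M)E\sum_jX_jK'_j-\Big(\sum_jK_jX_j\Big)E'^tR(N).$$
This gives a generator of length $2k\le\alpha-2$ that is affine in $X$, and we pad it with zero columns. When all the $X_j$ are invertible, the system is consistent, and every solution satisfies
$$K'_jx=X_j^{-1}\mathsf e_1\qquad(1\le j\le D).\tag{18}$$

Apply Lemma 5 to an algorithm of cost $s$ on this family. Represent each intermediate result by a polynomial numerator and a nonzero polynomial denominator. This uses at most three multiplications per step. The product $f$ of all these denominators is nonzero and has a division-free program of nonscalar length at most $4s$.

The vector $fx$ is polynomial, and this property is unaffected by the linear maps of Lemma 7. By (18), each $f\cdot(X_j^{-1})_{11}$ is a polynomial. Since $\det X_j$ is irreducible and does not divide the corresponding cofactor, it divides $f$. Proposition 12 now gives
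$$s\ge\tfrac1{24}\,D\lfloor k/3\rfloor^\omega=\Omega(\alpha^\omega D).$$
In the coprime case $D=\lfloor q/\alpha\rfloor$, so this is $\Omega(\alpha^{\omega-1}q)$.

It remains to make the instances invertible in the coprime case with $m=n$. After a change of basis, $M$ and $N^t$ are companion matrices. Take
$$E=E'=[\,\mathsf e_1\mid\mathsf e_{D+1}\mid\cdots\mid\mathsf e_{(k-1)D+1}\,].$$
Then $A(X)$ is supported on its leading $kD\times kD$ block. That block is invertible when all the $X_j$ are.

Let $J$ have ones in the positions $(i,j)$ with $i+j=n+kD+1$, and zeros elsewhere. It is a reversal matrix on the complementary block, and it satisfies $\mathbb Z_{n,0}J=J\mathbb Z_{n,0}^t$. Both $M-\mathbb Z_{n,0}$ and $N-\mathbb Z_{n,0}^t$ have rank at most one, so $\nabla_{M,N}(J)$ has rank at most two.

Hence $A(X)+J$ has an affine generator of length $\alpha$. It is invertible when all the $X_j$ are, and the solution of $(A(X)+J)x=b$ satisfies (18). The same lower bound applies, which completes the proof of Theorem 3. ∎
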